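# The Price of $T$-Wise Security in Private Structured-Subset Retrieval: Order-Optimal Bounds for Linear-Size Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Secure and Private Structured-Subset Retrieval (SPSSR), a user privately retrieves one of a known family of $D$-subsets of $K$ messages from $N$ non-colluding servers, and must learn nothing else. Issa and Heidarzadeh showed that the optimal rate is $1-1/N$ for every family with no common message. They asked what happens if the undesired messages need only be hidden $T$ at a time. We determine the price of this requirement, up to constant factors, for the most favorable regular family. A family is regular if some distribution on it requests all messages equally often. For fixed $N$ and $D/K$ bounded away from $0$ and $1$, the best rate over regular families is

$$1-\frac1N+\frac{D}{NK}-\Theta\!\left(\frac1{\log K}+\frac TK\log\frac KT\right).$$

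The same formula holds for a uniformly random demand when privacy protects each message index separately. The converse allows nonlinear schemes, any subpacketization, and unlimited shared randomness. For large $K$ and small $T/K$, a matching scheme is balanced, is linear over a large extension field, and needs no shared randomness.

## I. Introduction

Private Information Retrieval (PIR) lets a user download one of $K$ messages from $N$ servers while hiding its index from each server [1]. Symmetric PIR also hides the other messages from the user, and its optimal rate is $1-1/N$ [2]. Both problems extend to demands of $D$ messages. This gives Multi-message PIR (MPIR) [3] and its symmetric version, whose optimal rate is again $1-1/N$ [4].

Issa and Heidarzadeh studied demands that come from a known family of $D$-subsets. Without security, such structure can raise the rate [5]. With security, which is the SPSSR problem, it cannot. Every family with no common message has optimal rate $1-1/N$ and needs $D/(N-1)$ message lengths of shared randomness [6]. Among the open problems of [6] are two relaxations: hiding only sets of undesired messages up to a given size $T$, and protecting each demand index separately.

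The closest result on the first relaxation is negative. For $D=T=1$, Guo, Zhou, and Tian [7] showed that the rate stays at $1-1/N$, although shared randomness becomes unnecessary when $K\ge3$. The second relaxation, individual privacy, has been studied without security for single-server retrieval [8] and for multi-server linear computation [9].

How much of the benefit of demand structure survives a given security level $T$? We answer this question up to constant factors when $N$ is fixed and $D/K$ is bounded away from $0$ and $1$. Over regular families, the largest gain above $1-1/N$ is $D/(NK)$ minus two losses. One has order $1/\log K$ and is present even without security. The other has order $(T/K)\log(K/T)$ and is the price of security. In particular, the whole gain survives asymptotically exactly when $T=o(K)$.

One might expect a price of order $T/K$, since $T$ keys suffice to hide any $T$ messages. The extra logarithm arises because the user must unmask the demand, and the servers do not know what it is. Our scheme handles this with overlapping sparse masks. Our converse shows that no scheme can avoid the logarithm.

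## II. Problem Setup

We write $[1:K]=\{1,\dots,K\}$ and $\overline U=[1:K]\setminus U$. For $w\in\mathbb R^K$, we write $w(U)=\sum_{i\in U}w_i$. Logarithms are binary unless a base is shown. Entropies of messages and answers are in $q$-ary units, for a fixed prime power $q$.

Each of $N\ge2$ servers stores independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^L$. The servers may also share randomness $S$, independent of the messages and unknown to the user. The demand $W$ belongs to a known family $\mathcal F$ of $D$-subsets of $[1:K]$, where $2\le D\le K-1$.

The user sends queries $Q=(Q_1,\dots,Q_N)$ from finite alphabets, with $(W,Q)$ independent of $(X_{[1:K]},S)$. Server $n$ returns a function $A_n$ of $(Q_n,X_{[1:K]},S)$. Let $A=(A_1,\dots,A_N)$. For an integer $1\le T\le K-D$, we require the following.

- **Correctness.** For every demand $W$, $H(X_W\mid Q,A)=0$.
- **Privacy.** For every $n$, the distribution of $Q_n$ is the same for all $W\in\mathcal F$.
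- **$T$-security.** For every demand $W$ and every $B\subseteq\overline W$ with $|B|\le T$, $I(X_B;Q,A)=0$.

The case $T=K-D$ is the problem of [6]. The rate is

$$R=\frac{DL}{\sum_{n=1}^N H(A_n\mid Q_n)}.$$

Let $p=D/K$. We call $\mathcal F$ *regular* if some distribution on $\mathcal F$ has $\Pr(i\in W)=p$ for all $i$. Examples are the full family, partitions, and all families invariant under a transitive permutation group. Some such condition is needed, since nearly identical candidate demands trivially allow rates close to one. Let $C$ be the supremum of the rate over all regular families and all schemes with the given $N,K,D,T$.

We also consider *individual privacy*. Here $W$ is uniform over all $D$-subsets, and the privacy condition is replaced by

$$\Pr(i\in W\mid Q_n)=p\qquad\text{for all } i,n. \tag{1}$$

Let $C^{\rm ind}$ be the supremum of the rate under correctness, $T$-security, and (1).

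Throughout, we fix $p_0\in(0,1/2]$ and assume $p_0\le p\le1-p_0$. All constants, including those in asymptotic notation, depend only on $N$ and $p_0$.

## III. Main Results

Define

$$R^*=1-\frac{1-p}{N},\qquad \Lambda=\frac1{\log K}+\frac TK\log\frac KT .$$

**Theorem 1.** *There are constants $c_1,c_2>0$, depending only on $N$ and $p_0$, such that for $p_0\le D/K\le1-p_0$ and $1\le T\le K-D$,*

$$R^*-c_2\Lambda\;\le\; C\;\le\; C^{\rm ind}\;\le\; R^*-c_1\Lambda .$$

The converse is proved in Section IV. The bound $R\le R^*$ comes from fractional subadditivity of entropy [10]. The main work is to show that this inequality must have slack of order $\Lambda$. Stability results for it appear in [11], [12], but they do not involve a security constraint and do not give the estimates needed here. Our Lemma 2 was suggested by Razborov's theorem that submodular complexity measures are at most linear in the number of variables [13].

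**Theorem 2.** *Under the same assumptions, there is a constant $c_3>0$ with the following property. If $\Lambda\le c_3$, then some regular family has a private, $T$-secure scheme of rate at least $R^*-c_2\Lambda$ that uses no shared randomness. The scheme is linear over a sufficiently large extension of $\mathbb F_q$. Each message has at most $(N/2)\log K$ symbols of that field, and all answers have the same length.*

The scheme is given in Section V. It borrows cyclically shifted queries from [14], masked transfer from [2], and the use of undesired messages as keys from [7].

**Remark 1.** Take $N=2$ and $D=K/2$. Full security gives rate $1/2$ [6], and MPIR with no security has capacity $2/3$ [3]. By Theorem 1, both $C$ and $C^{\rm ind}$ tend to $3/4$ whenever $T=o(K)$. They stay bounded away from $3/4$ when $T=\Omega(K)$.

**Remark 2.** The proof of the $1/\log K$ loss does not use security. Hence security against $T=O(K/(\log K\log\log K))$ messages changes the gap to $R^*$ by at most a constant factor. For larger $T$, the security term dominates.

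## IV. Converse Proofs

We first study a set function that describes what one answer reveals. We then average over servers and queries.

### A. Lower Bounding the Slack at One Server

Let $f$ be a real function on subsets of $[1:K]$, and let $W$ be a random subset. Assume:

- **(A1)** $f$ is supermodular, $f(\emptyset)=0$, and $0\le f(U\cup\{i\})-f(U)\le1$ for all $U,i$.
- **(A2)** $\Pr(i\in W)=p$ for every $i$.
- **(A3)** $f(W\cup B)=f(W)$ for every possible value of $W$ and every $B$ with $|B|\le T$.

In this subsection $T$ may be any real number in $(0,K]$. Put $h=f([1:K])$ and

$$\epsilon=ph-\mathbb E f(W),\qquad \lambda=\mathbb E\big[h-f(W)-f(\overline W)\big].$$

We will show that $\lambda=\Omega(K)$ forces $\epsilon=\Omega(K\Lambda)$.

The *core* of $f$ is the polytope

$$\mathcal C=\{w\in\mathbb R^K:\ w([1:K])=h,\ \ w(U)\ge f(U)\text{ for all }U\}.$$

A set $U$ is *tight* for $w$ if $w(U)=f(U)$. We use two standard facts about supermodular functions [15]. Every set is tight for some $w\in\mathcal C$, and the tight sets of any $w\in\mathcal C$ are closed under union and intersection. By (A1), $\mathcal C\subseteq[0,1]^K$. By (A2),

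$$\mathbb E[w(W)-f(W)]=\epsilon\qquad\text{for every }w\in\mathcal C. \tag{2}$$

In particular, $\epsilon\ge0$.

The first lemma is a standard exchange argument.

**Lemma 1.** *Let $w\in\mathcal C$ be tight on a chain $\emptyset=U_0\subseteq\dots\subseteq U_s=[1:K]$, and let $V$ be any set. There is $w'\in\mathcal C$ that is tight on every $U_a$ and every $U_{a-1}\cup(V\cap U_a)$, with $w'\le w$ on $V$ and $w'\ge w$ on $\overline V$. For every set $F$,*

$$|w(F)-w'(F)|\le w(V)-f(V). \tag{3}$$

*Proof.* Among the points of $\mathcal C$ that are tight on the given chain and satisfy the two coordinatewise inequalities, choose $w'$ to minimize $w'(V)$.

Take $i\in V$ and $l\notin V$ in the same layer $U_a\setminus U_{a-1}$. By minimality, moving any small amount of mass from $i$ to $l$ leaves $\mathcal C$. So some tight set contains $i$ but not $l$. For each $i$, intersect these sets over $l$ and with $U_a$. Then take the union over $i$ and with $U_{a-1}$. The result is $U_{a-1}\cup(V\cap U_a)$, which is therefore tight.

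The positive and negative parts of $w-w'$ both have mass $w(V)-w'(V)\le w(V)-f(V)$. This gives (3). ∎

Define

$$d(i,l)=\Pr(l\notin W\mid i\in W).$$

By (A2), $W$ contains exactly one of $i,l$ with probability $2p\,d(i,l)$. Hence $d$ is a pseudometric.

Fix a constant $\delta\in(0,1]$ and put $\beta=\delta/8$. Choose a constant $\gamma\in(0,1/8]$ with $H_b(4\gamma)\le\delta/4$, where $H_b$ is the binary entropy function. For $m>0$, let

$$\operatorname{Ball}(i)=\{l:d(i,l)\le\gamma\},\qquad G_m=\{i:|\operatorname{Ball}(i)|<m\}.$$

The next lemma says that either the slack is large or many indices have few close neighbors.

**Lemma 2.** *Suppose $\lambda\ge\delta K$ and $0<m\le K/2$. Then either $w(G_m)\ge\beta K$ for some $w\in\mathcal C$, or*

$$\epsilon\ge\frac{\delta^2K}{16\log(K/m)}. \tag{4}$$

*Proof.* Write $G=G_m$, and let $W_0,W_1,\dots$ be independent copies of $W$. As functions of $W_0$, choose $u,v\in\mathcal C$ tight on $W_0$ and $\overline{W_0}$, respectively. Then $\mathbb E[(v-u)(W_0)]=\lambda$. Put $w=\mathbb E[u+v]/2\in\mathcal C$.

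Starting from the trivial chain, apply Lemma 1 to $u$ with $W_1,\dots,W_t$ in turn. Do the same for $v$. The two resulting points are tight on the same chain, whose nonempty layers are the cells of the partition generated by $W_1,\dots,W_t$. They therefore give equal mass to every union $F$ of cells.

Each $W_j$ is independent of the point to which it is applied. By (2), the right side of (3) has mean $\epsilon$ at each of the $2t$ steps. Since (3) holds for all sets simultaneously, $\mathbb E[(v-u)(F)]\le2t\epsilon$, even if $F$ depends on $W_0,\dots,W_t$. Using $|v_i-u_i|\le\min\{1,u_i+v_i\}$ on $F\triangle W_0$, we obtain

$$\lambda\le2t\epsilon+2w(G)+\mathbb E|(F\triangle W_0)\setminus G|. \tag{5}$$

If $G=[1:K]$, taking $t=0$ proves the lemma. Otherwise, let $\mathbf i$ be an independent uniform element of $\overline G$, and put $Z_j=\mathbb 1\{\mathbf i\in W_j\}$. Measuring entropy in bits, set

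$$\kappa_t=H(Z_0\mid Z_1,\dots,Z_t,W_0,\dots,W_t).$$

Let $F$ be the union of the cells in which most elements of $\overline G$ lie in $W_0$. Since $\min\{x,1-x\}\le H_b(x)/2$, the last term of (5) is at most $K\kappa_t/2$.

Take a maximal subset of $\overline G$ with pairwise distances above $2\gamma$. Its balls are disjoint, so it has at most $K/m$ points. The point of this subset nearest to $\mathbf i$ is within distance $2\gamma$. Its membership in $W_j$ therefore differs from $Z_j$ with probability at most $4\gamma$. By the chain rule and exchangeability of the $W_j$,

$$\sum_{t=0}^{s-1}\kappa_t=H(Z_1,\dots,Z_s\mid W_1,\dots,W_s)\le\log\frac Km+sH_b(4\gamma).$$

Choose $s=\lceil(4/\delta)\log(K/m)\rceil$. Then some $t\le(4/\delta)\log(K/m)$ has $\kappa_t\le\delta/2$, and (5) gives

$$\delta K\le\frac{8\epsilon}{\delta}\log\frac Km+2w(G)+\frac{\delta K}4 .$$

If $w(G)<\delta K/8$, this implies (4). ∎

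For the next two lemmas, set

$$m=\frac{p\beta\gamma T}{128},\qquad G=G_m,$$

and suppose that $w\in\mathcal C$ satisfies $w(G)\ge\beta K$.

For an index $i$, let $\Pr_i$ and $\mathbb E_i$ refer to independent sets $W,W_1,W_2,\dots$, each conditioned to contain $i$. Put $V_0=[1:K]$ and $V_t=W_1\cap\dots\cap W_t$. Define

$$\chi_i(V)=\mathbb E_i\,w(V\setminus W)=\sum_{l\in V}w_l\,d(i,l),$$

$$\mathcal V_i=\{V:\ |V|\le T,\ \chi_i(V)\ge\gamma m\}.$$

Sets in $\mathcal V_i$ are small enough for (A3) to apply, yet a fresh demand misses mass of order $T$ in them. We show that the intersections reach such a set after logarithmically many steps or more.

**Lemma 3.** *For some $i\in G$,*

$$\Pr\nolimits_i\big(V_t\in\mathcal V_i\text{ for some }t>\log_{1/p}(K/T)\big)\ge\tfrac14 .$$

*Proof.* Let $\mu$ equal $w$ on $G$ and zero elsewhere. Draw $\mathbf i$ from $\mu/\mu(G)$, and then draw the sets under $\Pr_{\mathbf i}$. It suffices to prove the bound for this mixture.

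Write $M_t=\mu(V_t)$, which is positive. Relative to unconditioned sampling, $(W_1,\dots,W_t)$ has density $M_t/(p^tM_0)$. Given these sets, $W_{t+1}$ therefore has density

$$\frac{\mu(V_t\cap W_{t+1})}{pM_t}. \tag{6}$$

Put $\theta=\beta T/4$, so that $m=p\gamma\theta/32$. Let $\sigma$ be the first $t$ with $M_t\le\theta$, and note that $M_0>\theta$. The ball around $\mathbf i$ has mass less than $m$. So for $t<\sigma$,

$$\mathbb E[M_t-M_{t+1}\mid\mathbf i,W_1,\dots,W_t]\ge\gamma(M_t-m)\ge\gamma M_t/2. \tag{7}$$

In particular, $\sigma$ is almost surely finite. We bound the probabilities of three bad events.

*(a) The ratio $|V_t|/M_t$ ever reaches $4/\beta$.* By (6) and (A2), this ratio is a nonnegative supermartingale. It starts at a value at most $1/\beta$. The maximal inequality bounds the probability by $1/4$.

*(b) $\sigma\le t_1$, where $t_1=\lfloor\log_{1/p}(K/T)\rfloor$.* On this event the density of $(W_1,\dots,W_{t_1})$ is at most $\theta/(p^{t_1}\beta K)\le1/4$. So the probability is at most $1/4$.

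*(c) $M_\sigma\le2m$.* By (6), the probability is at most $(2m/p)\,\mathbb E\sum_{t<\sigma}1/M_t$. By (7) and the monotonicity of $M_t$,

$$\frac\gamma2\,\mathbb E\sum_{t<\sigma}\frac1{M_t}\le\mathbb E\sum_{t<\sigma}\frac{M_t-M_{t+1}}{M_t^2}\le\int_0^\infty\frac{dx}{\max\{x,\theta\}^2}=\frac2\theta .$$

So the probability is at most $8m/(p\gamma\theta)=1/4$.

Outside these events, $\sigma>\log_{1/p}(K/T)$ and $|V_\sigma|\le4\theta/\beta=T$. Also $\chi_{\mathbf i}(V_\sigma)\ge\gamma(M_\sigma-m)\ge\gamma m$. ∎

An intersection of $t$ demands can be split into a prefix and a suffix in $t-1$ ways. The next lemma charges a loss of order $T$ to each split, which produces the logarithm.

**Lemma 4.** *Under the same assumptions,*

$$\frac{2\epsilon}{p\gamma}+m\ \ge\ \frac{\gamma^2m^2}{8T}\left(\log_{1/p}\frac KT-1\right). \tag{8}$$

*Proof.* Fix the index $i$ from Lemma 3. For each value of $W$, apply Lemma 1 to $w$ with the trivial chain. This gives $w^W\in\mathcal C$ that is tight on $W$ and at least $w$ on $\overline W$. Define

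$$\psi(V)=\mathbb E_i\big[w^W(V\cup W)-f(V\cup W)\big].$$

The function $\psi$ is nonnegative and submodular, so

$$\psi(V\cap V')\le\psi(V)+\psi(V'). \tag{9}$$

If $V\in\mathcal V_i$, then (A3) and tightness give

$$\psi(V)=\mathbb E_i\,w^W(V\setminus W)\ge\chi_i(V)\ge\gamma m. \tag{10}$$

We bound $\Sigma=\sum_{t\ge1}\mathbb E_i\psi(V_t)$ from both sides.

*Upper bound.* The function $g(U)=w(U)-f(U)$ is nonnegative and submodular. By (2), $\mathbb E_i\,g(W)\le\epsilon/p$. Let

$$\nu_l=\mathbb E_i\big[(w^W_l-w_l)\,\mathbb 1\{l\notin W\}\big].$$

Then $0\le\nu_l\le d(i,l)$ and $\sum_l\nu_l=\mathbb E_i\,g(W)\le\epsilon/p$. For any $V$,

$$\begin{aligned}\psi(V)&=\mathbb E_i[g(V\cup W)-g(W)]+\nu(V)\\&\le g(V)-\mathbb E_i\,g(V\cap W)+\nu(V),\end{aligned}$$

where the equality uses tightness on $W$ and the inequality uses submodularity.

Put $V=V_t$, take expectations, and sum over $t\ge1$. The terms in $g$ telescope, and $\Pr_i(l\in V_t)=(1-d(i,l))^t$. Hence

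$$\Sigma\le\frac\epsilon p+\sum_{l:\,d(i,l)>0}\frac{\nu_l}{d(i,l)}\le\frac\epsilon p+|\operatorname{Ball}(i)|+\frac{\epsilon}{p\gamma}\le\frac{2\epsilon}{p\gamma}+m. \tag{11}$$

*Lower bound.* Fix a set $U$. Whenever $U\cap V_b\in\mathcal V_i$, the next intersection removes $w$-mass at least $\gamma m$ in expectation. Once the size is at most $T$, at most $T$ mass remains to be removed. Therefore

$$\sum_{b\ge1}\Pr\nolimits_i(U\cap V_b\in\mathcal V_i)\le\frac T{\gamma m}. \tag{12}$$

Let $(V'_b)$ be an independent copy of $(V_b)$. Since $V_a\cap V'_b$ has the distribution of $V_{a+b}$,

$$\begin{aligned}
\gamma m\sum_{t\ge2}(t-1)\Pr\nolimits_i(V_t\in\mathcal V_i)
&\le\sum_{a,b\ge1}\mathbb E_i\big[\mathbb 1\{V_a\cap V'_b\in\mathcal V_i\}\,(\psi(V_a)+\psi(V'_b))\big]\\
&\le\frac{2T}{\gamma m}\,\Sigma .
\end{aligned}$$

The first inequality follows from (9) and (10). The second follows from (12), conditioning on $V_a$ for one summand and on $V'_b$ for the other. By Lemma 3, the left side is at least $(\gamma m/4)(\log_{1/p}(K/T)-1)$. Together with (11), this proves (8). ∎

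**Lemma 5.** *If (A1)–(A3) hold and $\lambda\ge\delta K$, then $\epsilon\ge cK\Lambda$, where $c>0$ depends only on $\delta$ and $p_0$.*

*Proof.* Since $G_1$ is empty, Lemma 2 gives $\epsilon=\Omega(K/\log K)$.

For the second term, take $m=p\beta\gamma T/128=\Theta(T)$. First suppose $K/T\ge c_0$, for a sufficiently large constant $c_0$. If (4) holds, then $\epsilon=\Omega(K/\log(K/T))$. This is $\Omega(T\log(K/T))$, because $x/\log^2x$ is bounded away from zero for $x\ge2$. If (4) fails, Lemma 2 supplies the point $w$ needed in Lemmas 3 and 4. Then (8) gives $\epsilon=\Omega(T\log(K/T))$.

If $K/T<c_0$, then (A3) also holds with $K/c_0$ in place of $T$. The previous case gives $\epsilon=\Omega(K)$, which suffices because $T\log(K/T)\le K$. ∎

### B. Upper Bounding the Achievable Rate

Consider a correct, $T$-secure scheme satisfying (1). Condition on a value of $Q_n$, and define

$$a_n=\frac{H(A_n)}L,\qquad f_n(U)=\frac{I(A_n;X_U)}L .$$

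We check (A1)–(A3) for $f_n$ and the conditional distribution of $W$.

For $i\notin U$, the increment of $f_n$ is $1-H(X_i\mid A_n,X_U)/L$. It lies in $[0,1]$ and is nondecreasing in $U$, which gives (A1). Condition (A2) is (1).

For (A3), fix any possible $(W,Q)$ extending the given query, and let $B\subseteq\overline W$ have size at most $T$. Then $X_B$ is independent of $A$, and $X_W$ is a function of $A$. Hence $I(A_n;X_B\mid X_W)=0$, as required.

Let $h_n,\epsilon_n,\lambda_n$ be the quantities of Section IV-A for $f_n$. They are functions of $Q_n$. For each fixed $(W,Q)$ and each $n$, correctness gives

$$\sum_{n'}a_{n'}\ge\frac{H(A)}L=D+\frac{H(A\mid X_W)}L\ge D+a_n-f_n(W), \tag{13}$$

$$D=\frac{I(X_W;A\mid X_{\overline W})}L\le\sum_{n'}\big(a_{n'}-f_{n'}(\overline W)\big). \tag{14}$$

Set $\eta=R^*-R$ and

$$\Delta=\sum_n\mathbb Ea_n=\frac DR,\qquad\zeta=\sum_n\mathbb E[a_n-h_n]\ge0,$$

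$$\bar\epsilon=\sum_n\mathbb E\epsilon_n,\qquad\bar\lambda=\sum_n\mathbb E\lambda_n .$$

Then $\sum_n\mathbb Ef_n(W)=p(\Delta-\zeta)-\bar\epsilon$. Averaging (13) and summing over $n$ yields

$$p\zeta+\bar\epsilon\le N\eta\Delta. \tag{15}$$

In particular, $\eta\ge0$. Averaging (14) yields $D\le\zeta+\bar\lambda+p\Delta$. With (15), this gives

$$\bar\lambda\ge\big(R^*-p-\eta-N\eta/p\big)\Delta. \tag{16}$$

Note that $R^*-p=(1-p)(1-1/N)\ge p_0/2$. Let $\eta_0=p_0/(4+4N/p_0)$. If $\eta>\eta_0$, we are done, since $\Lambda\le2$.

Otherwise $p\le R\le1$, so $p_0K\le\Delta\le K$, and (16) gives $\bar\lambda\ge p_0^2K/4$. Put $\delta=p_0^2/(8N)$. For a uniformly random server $n$ and its random query, $\mathbb E\lambda_n\ge2\delta K$ and $\lambda_n\le K$. Hence $\lambda_n\ge\delta K$ with probability at least $\delta$. By (15), Lemma 5, and $\epsilon_n\ge0$,

$$\eta K\ge\bar\epsilon/N\ge\delta cK\Lambda .$$

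This proves $C^{\rm ind}\le R^*-c_1\Lambda$.

## V. Achievability Proofs

If $\Lambda>c_3$, the scheme of [6] on the full family has rate $1-1/N$. This is at least $R^*-c_2\Lambda$ once $c_2\ge1/c_3$. We therefore assume $\Lambda\le c_3$ for a small constant $c_3$. Since $T/K\le1-p_0$, this makes $K$ large and $T/K$ small.

We work over an extension $\mathbb F$ of $\mathbb F_q$, and in this section $L$ counts symbols of $\mathbb F$. The public coefficients of the scheme must avoid the zeros of finitely many nonzero polynomials, specified below. This is possible when $\mathbb F$ is large enough. We first use shared randomness and remove it at the end.

### A. Achievable Scheme

Set

$$r=\lfloor\tfrac12\log K\rfloor,\quad k=\lceil pr\rceil-1,\quad z=r-k-2,\quad L=(N-1)r+k.$$

For small $c_3$, we have $k\ge1$, $z\ge p_0r/2$, and $\log(K/T)\ge1$.

**The demand family.** A *label* is a pair $(y,u)$, where $y$ is a $k$-subset of $[1:r]$ and $u\in[1:r]\setminus y$. Its *type* is $x=y\cup\{u\}$. There are at most $r\sqrt K$ labels. Give each label to the same number of messages, leaving fewer than $r\sqrt K$ messages unlabeled.

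For $j\in[1:r]$, let $\mathcal F_j$ consist of the $D$-sets that contain every labeled message with $j\in y$ and no labeled message with $j\notin x$. Let $\mathcal F=\bigcup_j\mathcal F_j$.

To see that $\mathcal F$ is regular, fix $j$ and give each message the weight

$$\begin{cases}1&\text{if }j\in y,\\ pr-k&\text{if }j=u,\\ 0&\text{if }j\notin x,\\ p&\text{if it is unlabeled.}\end{cases}$$

A fraction $k/r$ of the labeled messages have $j\in y$, and a fraction $1/r$ have $j=u$. So the weights sum to $D$. A vector in $[0,1]^K$ with sum $D$ is a convex combination of indicator vectors of $D$-sets, and here those sets must lie in $\mathcal F_j$. Averaging over $j$ gives every message probability $p$.

**The masks.** The servers share independent uniform masks $S_1,\dots,S_M\in\mathbb F^L$ and form

$$Y_i=X_i+\sum_{l=1}^MP_{il}S_l .$$

Each mask *touches* a prescribed set of messages and has coefficient zero elsewhere. There are three kinds.

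1. Each unlabeled message has its own mask, with coefficient one.
2. For each $y$, split the messages labeled $(y,\cdot)$ into *bundles* that contain one message for each $u\notin y$. Each bundle has one mask, with coefficients one.
3. Let
$$a=1+\left\lfloor\frac z{\log(K/T)}\right\rfloor,\qquad e=\left\lceil\frac{2T}{\binom{r-1}{a-1}}\right\rceil .$$
Each $a$-subset $J$ of $[1:r]$ has $e$ masks. They touch the labeled messages whose type is disjoint from $J$. Their coefficients are chosen in Section V-E.

Given $W\in\mathcal F$, the user fixes $j$ with $W\in\mathcal F_j$ and runs the following two steps in parallel.

**Step 1: retrieving masked messages.** Every server sends $Y_i$ for each unlabeled $i$.

Split the labeled messages into *groups* that contain one message of each type. Within a group, write $Y_x$ for the masked message of type $x$. For each $k$-set $y$, each type $x\supset y$, and each $s\in\mathbb Z_N$, fix a public $(r-k)\times L$ matrix $\Phi^{(s)}_{y,x}$.

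The user draws independent uniform $s_x\in\mathbb Z_N$, one for each type, and sends server $n$ the values

$$s_{x,n}=s_x+n\cdot\mathbb 1\{j\in x\}\pmod N .$$

For each group and each $y$, server $n$ returns

$$A_{n,y}=\sum_{x\supset y}\Phi^{(s_{x,n})}_{y,x}\,Y_x. \tag{17}$$

**Step 2: retrieving masks.** Call a mask *needed* if it touches a message in $W$, and *hidden* otherwise. For each $l$, the servers share one more independent uniform vector $S'_l\in\mathbb F^L$.

The user sends an independent uniform bit $b_{l,1}$ to server 1. The other servers receive the opposite bit if $S_l$ is needed, and the same bit otherwise. Server $n$, having received $b_{l,n}$, returns $b_{l,n}S_l+S'_l$.

### B. Proof of Order Optimality

Since $\binom ra=\frac ra\binom{r-1}{a-1}\le\sqrt K$ and $a>z/\log(K/T)$, the number of masks satisfies

$$M\le r\sqrt K+\frac K{r-k}+\frac{2Tr}a+\sqrt K=O(K\Lambda). \tag{18}$$

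In (17), each server sends $(r-k)\binom rk=(k+1)\binom r{k+1}$ symbols per group. That is $k+1$ symbols per labeled message. The total download divided by $L$ is therefore

$$\Delta\le\frac{N(k+1)K}{(N-1)r+k}+Nr\sqrt K+NM=\frac D{R^*}+O(K\Lambda), \tag{19}$$

where we used $k=pr+O(1)$. Hence $R\ge D/\Delta\ge R^*-O(\Lambda)$. All answers have the same length, and $L\le Nr\le(N/2)\log K$.

### C. Proof of Correctness

Subtracting two answers in Step 2 reveals each needed mask. It remains to show that (17) determines $Y_x$ for all $x\ni j$.

Fix $j$ and $(s_x)$. The user forms two kinds of equations.

- If $j\notin y$, the differences $A_{n,y}-A_{1,y}$ for $n\ge2$ involve only $Y_{y\cup\{j\}}$. They give $(N-1)(r-k)$ equations.
- If $j\in y$, every type in (17) contains $j$. All $N(r-k)$ received symbols are equations in the desired unknowns.

Treat the entries of the matrices $\Phi$ as indeterminates. For $x\ni j$, the $N$ servers use $N$ different matrices $\Phi^{(s)}_{y,x}$, so these can be specialized independently.

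For $j\notin y$, set server 1's matrix for $x=y\cup\{j\}$ to zero. For $j\in y$, index the $r-k$ rows by the types $x\supset y$, and set all rows of $\Phi^{(s)}_{y,x}$ other than row $x$ to zero.

Now each equation involves a single $Y_x$, and its coefficients are still free. Each type $x\ni j$ has $k$ subsets $y$ containing $j$ and one that does not. It therefore has exactly

$$Nk+(N-1)(r-k)=L$$

equations, which we can set equal to its $L$ coordinates.

So the system is square, and its determinant is a nonzero polynomial. We choose the matrices so that these determinants are nonzero for all $j$ and all $(s_x)$.

### D. Proof of Privacy

For every demand, each server receives independent uniform elements of $\mathbb Z_N$ and independent uniform bits. This proves privacy.

We also prove $C\le C^{\rm ind}$ here. Take any scheme for any regular family. Given a uniformly random demand $W$, the user independently draws $W'$ from the distribution that makes the family regular. The user then draws a uniform permutation $\pi$ with $\pi(W')=W$. Since $W$ is uniform, $\pi$ is independent of $W'$.

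The user announces $\pi$ and runs the scheme for $W'$ on $X_{\pi(1)},\dots,X_{\pi(K)}$. The pair $(\pi,Q_n)$ is independent of $W'$, so

$$\Pr(i\in W\mid\pi,Q_n)=\Pr(\pi^{-1}(i)\in W'\mid\pi)=p.$$

This is (1). The rate, correctness, and security are unchanged.

### E. Proof of Security

Fix $W\in\mathcal F_j$ and $B\subseteq\overline W$ with $|B|\le T$. We claim that, for generic coefficients, the submatrix of $P$ with rows $B$ and hidden columns has rank $|B|$.

Split $B$ into the unlabeled messages $B_1$, the messages $B_2$ with $u=j$, and the messages $B_3$ with $j\notin x$.

Each message in $B_1$ has its own hidden mask. Each message in $B_2$ lies in a different bundle. The mask of that bundle is hidden, because the types of its other members avoid $j$.

For $B_3$, we use the masks of the third kind with $j\in J$. They are hidden and touch nothing in $B_1\cup B_2$. We verify Hall's condition for matching $B_3$ into these masks.

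We need Lovász's form of the Kruskal–Katona theorem [16]. It states that if a family of $z$-sets has $\binom\xi z$ members, for real $\xi\ge z$, then its members contain at least $\binom\xi t$ different $t$-sets, for each $0\le t\le z$. Suppose the ground set has $r-1$ elements, and the family has density $\rho=\binom\xi z/\binom{r-1}z$. Then the density of these $t$-sets is at least

$$\prod_{i=0}^{t-1}\frac{\xi-i}{r-1-i}\ \ge\ \left(\prod_{i=0}^{z-1}\frac{\xi-i}{r-1-i}\right)^{t/z}=\rho^{t/z}, \tag{20}$$

because the factors are nonincreasing in $i$.

Let $B'\subseteq B_3$ be nonempty. Consider the $z$-sets $[1:r]\setminus(x\cup\{j\})$, where $x$ ranges over the types in $B'$. All types have equally many messages, so this family has density $\rho\ge|B'|/K$. A mask with index $J\ni j$ touches $B'$ exactly when $J\setminus\{j\}$ lies in one of these sets. By (20) with $t=a-1$, the number of such masks is at least

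$$e\binom{r-1}{a-1}\left(\frac{|B'|}K\right)^{1/\log(K/T)}\ge2T\cdot\frac12\left(\frac{|B'|}T\right)^{1/\log(K/T)}\ge|B'| .$$

Hall's theorem now matches $B_3$ to distinct masks that touch its members. The corresponding minor of $P$ is a nonzero polynomial in the coefficients. We choose the coefficients so that these minors are nonzero for all $j$ and $B_3$. Adding the masks for $B_1$ and $B_2$ gives an invertible block-triangular submatrix, which proves the claim.

Now fix the queries. Let $\Omega$ consist of $Y_{[1:K]}$, the needed masks, and server 1's answers in Step 2. All answers are functions of $\Omega$. Since the messages and the $S'_l$ are independent and uniform, $\Omega$ is independent of the hidden masks. By the claim, $X_B=Y_B-(PS)_B$ is uniform given $\Omega$. This proves $T$-security and completes the proof of Theorem 1.

### F. Removing the Shared Randomness

Stack the messages into $X\in\mathbb F^{KL}$, and stack all $S_l,S'_l$ into $\widetilde S\in\mathbb F^{2ML}$. For fixed queries, the answers have the form $\Psi_1X+\Psi_2\widetilde S$, where $\Psi_1$ has $\Delta L$ rows. We replace $\widetilde S$ by $\Gamma X$ for a public matrix $\Gamma$.

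Since $p/R^*\le1-p_0/2$, equations (18) and (19) give $\Delta+T+2M\le K$ when $c_3$ is small. Fix the queries and a set $B$ with $|B|\le T$. The map $X\mapsto(\Psi_1X,X_B)$ has rank at most $(\Delta+T)L$. So the $2ML$ rows of a generic $\Gamma$ are linearly independent modulo its row space. There are finitely many choices of queries and $B$, so one $\Gamma$ works for all of them after extending $\mathbb F$ if necessary.

For this $\Gamma$, the triple $(\Psi_1X,X_B,\Gamma X)$ has the same distribution as $(\Psi_1X,X_B,\widetilde S)$. Security is therefore preserved. Decoding works for every value of $\widetilde S$, and the queries and answer lengths are unchanged. This proves Theorem 2.

## VI. An Illustrative Example

A reduced version of the construction already exceeds $1-1/N$ with four candidate demands. Take $N=2$, $r=4$, and $k=1$, so that $L=5$. The types are the six pairs in $[1:4]$. Give each type $10T$ messages, and let $W_j$ consist of the messages whose type contains $j$. Then $K=60T$ and $D=30T$.

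All messages are labeled, and all messages whose type contains $j$ are demanded. The first two kinds of masks are therefore unnecessary. For each $j$, we use $T$ masks and add them to the messages outside $W_j$ through a $30T\times T$ Vandermonde matrix.

Suppose the demand is $W_1$. For each group, each server sends three symbols for each row of the following table.

| $y$ | Masked messages combined | What the user obtains |
|---|---|---|
| $\{1\}$ | $Y_{12},Y_{13},Y_{14}$ | 6 equations in $Y_{12},Y_{13},Y_{14}$ |
| $\{2\}$ | $Y_{12},Y_{23},Y_{24}$ | 3 equations in $Y_{12}$ |
| $\{3\}$ | $Y_{13},Y_{23},Y_{34}$ | 3 equations in $Y_{13}$ |
| $\{4\}$ | $Y_{14},Y_{24},Y_{34}$ | 3 equations in $Y_{14}$ |

By Section V-C, these 24 symbols determine the 15 desired masked symbols. The gain comes from the first row, where no download is spent on canceling interference.

The user retrieves the masks for $j=2,3,4$. Those for $j=1$ stay hidden. They protect any $T$ undesired messages, because any $T$ rows of the Vandermonde matrix are independent.

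There are $10T$ groups, and Step 2 costs $2\cdot4T\cdot5=40T$ symbols. The rate is thus at least

$$\frac{150T}{240T+40T}=\frac{15}{28}.$$

Under full security, the optimal rate for the same family is $1/2$ [6].

## VII. Open Problems and Future Directions

Theorem 1 determines the gap to $R^*$ only up to constant factors, which we have not optimized. The leading constant of the security term is open. So is the exact limiting rate for a fixed positive $T/K$.

Our converse holds for every regular family, while the matching scheme uses a specially built one. Determining the optimal $T$-secure rate of a prescribed family remains open in general.

Our constants depend on $N$ and $p_0$, so the results do not cover $D=o(K)$ or a growing number of servers. Finally, the scheme uses a large extension field. It would be useful to attain the same tradeoff with $\{0,1\}$ coefficients and small subpacketization over every field, as [6] does under full security.

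## References

[1] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[2] H. Sun and S. A. Jafar, "The capacity of symmetric private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

[3] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, 2018.

[4] Z. Wang, K. Banawan, and S. Ulukus, "Private set intersection: A multi-message symmetric private information retrieval perspective," *IEEE Trans. Inf. Theory*, 2022.

[5] M. Issa and A. Heidarzadeh, "Private structured-subset retrieval," arXiv:2605.05160, 2026.

[6] M. Issa and A. Heidarzadeh, "Secure and private structured-subset retrieval: Fundamental limits and achievable schemes," arXiv:2605.09368, 2026.

[7] T. Guo, R. Zhou, and C. Tian, "On the information leakage in private information retrieval systems," arXiv:1909.11605, 2019.

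[8] A. Heidarzadeh, S. Kadhe, S. El Rouayheb, and A. Sprintson, "Single-server multi-message individually-private information retrieval with side information," in *Proc. IEEE ISIT*, 2019.

[9] N. Esmati and A. Heidarzadeh, "Multi-server private linear computation with joint and individual privacy guarantees," arXiv:2108.09271, 2021.

[10] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, 2010.

[11] D. Ellis, E. Friedgut, G. Kindler, and A. Yehudayoff, "Geometric stability via information theory," *Discrete Analysis*, 2016.

[12] G. Jakhar, G. R. Kurri, S. Chillara, and V. M. Prabhakaran, "Fractional subadditivity of submodular functions: Equality conditions and their applications," arXiv:2501.12058, 2025.

[13] A. A. Razborov, "On submodular complexity measures," in *Boolean Function Complexity*, Cambridge University Press, 1992.

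[14] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

[15] L. S. Shapley, "Cores of convex games," *Int. J. Game Theory*, 1971.

[16] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979, Problem 13.31.
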